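# An Asymptotic (1 + 1/(2p) + ε)-Approximation for Variable-Sized Bin Packing With Any Number of Colors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Variable-Sized Bin Packing Problem With Color Constraints (VBPCC), items of $C$ colors are packed into bins of given sizes, the largest being 1. A bin may hold at most $p$ colors, and the cost is the total size of the bins used. Asymptotic approximation schemes are known when $C$ is a constant. We remove this restriction. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm whose packing costs at most
$$(1+\varepsilon)\mathrm{OPT}+\frac1p\min\Big\{\frac{\mathrm{OPT}}2,\;C\Big\}+K,$$
where $K$ depends only on $\varepsilon$. The numbers $C$ and $p$ and the bin sizes are all part of the input. We also show that, for every fixed $p$, an asymptotic ratio below $1+1/(2p)$ implies P = NP, even with one bin size. Hence, unless P = NP, the asymptotic approximation threshold for an unrestricted number of colors is exactly $1+1/(2p)$.

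## 1 Introduction

An instance $I=(L,s,c,w,p)$ of the VBPCC problem has a list $L$ of $n$ items. Item $e$ has a rational size $s_e\in(0,1]$ and a color $c_e\in[C]=\{1,\dots,C\}$, and every color occurs. Bins of rational sizes $w_1<\dots<w_k=1$ are available in any quantity. We write $s(X)$ for the total size of a set $X$ of items and $w(B)$ for the size of a bin $B$. A packing $\mathcal P$ puts every item in a bin, so that each bin $B$ has $s(B)\le w(B)$ and contains at most $p$ colors. The goal is to minimize the cost $w(\mathcal P)=\sum_{B\in\mathcal P}w(B)$.

Let $\mathrm{OPT}=\mathrm{OPT}(I)$ be the minimum cost and $\mathcal A(I)$ the cost obtained by an algorithm $\mathcal A$. The algorithm has *asymptotic ratio* $\rho$ if $\mathcal A(I)\le\rho\,\mathrm{OPT}(I)+K$ for some constant $K$ and all $I$. An APTAS provides, for each $\varepsilon>0$, a polynomial time algorithm with asymptotic ratio $1+\varepsilon$. The *threshold* of a problem is the infimum of the asymptotic ratios attainable in polynomial time.

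Dawande, Kalagnanam and Sethuraman [2] introduced the problem, gave 3-approximation algorithms and proposed an APTAS. Xavier and Miyazawa [11, 12] found errors in that scheme and gave an APTAS for constant $C$. For one bin size, Epstein, Imreh and Levin [3] obtained a fully polynomial asymptotic scheme for constant $C$. They also ruled out an APTAS for unrestricted $C$ unless P = NP, with a lower bound of $1+1/(10p)$. If identical bins may be enlarged, there are schemes by Shachnai and Tamir [9] for constant $C$ and by Jansen, Lassota and Maack [6] for any $C$. Without enlargement, we know of no earlier ratio for general instances that tends to 1 as $p$ grows.

In this report we obtain, for every fixed $\varepsilon>0$ and with no restriction on $C$, $p$ or $k$, a polynomial time algorithm with
$$\mathcal A(I)\le(1+\varepsilon)\mathrm{OPT}+\frac1p\min\Big\{\frac{\mathrm{OPT}}2,\;C\Big\}+K(\varepsilon).$$
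The first term of the minimum gives the asymptotic ratio $1+1/(2p)+\varepsilon$, and we raise the lower bound to match it. The second term contains the theorem of [11], and keeps the ratio $1+\varepsilon+o(1)$ whenever $C=o(p\cdot\mathrm{OPT})$ and $\mathrm{OPT}\to\infty$. The exponent of the running time depends on $\varepsilon$, so the scheme of [3] remains faster for constant $C$ and one bin size.

Several of our tools are known. We use linear rounding [5], applied to each color as in [11] and to each size scale in the spirit of [7]. Cutting the colors into pieces and then packing the pieces resembles the two-level formulation of [6]. We keep small objects fractional in a linear program as in [4], round them as in [10], and guess $O(\log n)$ bits as in [1]. The main new step is the matching argument of Lemma 3.5. It shows that one additional piece for every two bins makes enough space to simplify all colors at once.

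## 2 The Algorithm of Xavier and Miyazawa and Its Limits

The scheme of [11] applies linear rounding, color by color, to the items of size at least $\varepsilon^2$. It lists all packings of the rounded items, with a set of colors reserved in each bin. A linear program then distributes the remaining items.

The bound on $C$ is used three times. The number of bin configurations grows with $C$ and appears in the exponent of the running time. The error terms are of order $C\varepsilon\,\mathrm{OPT}$. Finally, bins smaller than $\varepsilon$ are ignored, which can be expensive when there are many colors of tiny total size.

Some loss is unavoidable for large $C$. The idea of giving each color a copy of a PARTITION instance is from [3].

**Theorem 2.1** *Fix $p\ge1$ and suppose that P ≠ NP. Even with one bin size, no polynomial time algorithm has asymptotic ratio $\rho<1+1/(2p)$. Moreover, for each fixed $\gamma>0$ there is no APTAS for the instances with $C\le\gamma\,\mathrm{OPT}$.*

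*Proof.* Take a PARTITION instance: positive integers $b_1,\dots,b_m\le b$ with sum $2b$. Create $q$ colors, each with items of sizes $b_i/(b+\frac12)$ for $i\in[m]$. Add $2q(p-1)$ items of size $1/(p(2b+1))$, each with a color of its own.

If an equal partition exists, put each half of a copy in a bin with $p-1$ added items. Then $\mathrm{OPT}\le2q$. Otherwise each copy meets at least three bins. Counting pairs of a bin and a color in it gives $p\cdot\mathrm{OPT}\ge3q+2q(p-1)$, that is, $\mathrm{OPT}\ge2q+q/p$. For a large constant $q$ we have $2q\rho+K<2q+q/p$, so the algorithm would decide PARTITION.

For the second claim, add $\lceil2p/\gamma\rceil q$ items of size 1, all of one new color. Now $C\le2pq\le\gamma\,\mathrm{OPT}$. The two cases still differ by a factor that is larger than 1 and independent of $q$. □

## 3 An Algorithm for the VBPCC Problem With Any Number of Colors

A *piece* of a packing is the nonempty set of all items of one color in one bin. Once the colors have been cut into pieces, it remains to pack at most $p$ pieces per bin. Sections 3.1 and 3.2 prepare the instance. Section 3.3 describes the cuts that the algorithm considers, and Section 3.4 packs the pieces. Section 3.5 proves that good cuts exist, and Section 3.6 finds them.

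We assume that $1/\varepsilon\ge4$ is an integer and put $\delta=\varepsilon^2$. The notation $O(\cdot)$ hides absolute constants. The word *constant* and the letter $K$ refer to quantities that depend only on $\varepsilon$.

### 3.1 Weights and Leftover Items

We first make three simplifications, during which $n$ keeps its original value.

- If $p>n$, we set $p=n$. The feasible packings do not change, and the new value of $C/p$ is at most 1.
- Each item that fits in a bin smaller than $1/n$ is packed alone, at total cost at most 1. These items and bin sizes are deleted.
- In each interval $((1+\delta)^{-j-1},(1+\delta)^{-j}]$ we keep only the largest bin size. This multiplies OPT by at most $1+\delta$.

We may therefore assume that $p\le n$, $w_1\ge1/n$ and $\sum_iw_i\le1+1/\delta$.

For $t\in(0,1]$, let $w(t)$ be the smallest bin size that is at least $t$. Define the *weight* of a size $t$, and of a set $X$ of items of one color, by
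$$\varphi(t)=t+\frac{w(t)}p,\qquad\psi(X)=s(X)+\max_{e\in X}\frac{w(s_e)}p,$$
with $\psi(\emptyset)=0$. The function $\varphi$ is increasing, with values in $(1/n^2,2]$.

Let $L_c$ be the set of items of color $c$ and let $\Psi_c=\psi(L_c)$. Charge each color to the bin that holds its largest item in an optimal packing. A bin is charged at most $p$ times, so
$$\sum_c\Psi_c\le2\,\mathrm{OPT}.\tag{1}$$

**Lemma 3.1** *Disjoint sets $X_1,\dots,X_m$, each of one color, can be packed in polynomial time at cost at most $10\sum_i\psi(X_i)+2$, so that the bins meeting $X_i$ have total size at most $4p\,\psi(X_i)$.*

*Proof.* Let $u_i=\max_{e\in X_i}w(s_e)$. Next Fit cuts $X_i$ into at most $2s(X_i)/u_i+1$ parts of size at most $u_i$. Let $v_i<2u_i$ be the largest bin size in the interval $(2^{-j-1},2^{-j}]$ that contains $u_i$. The number of parts times $v_i$ is at most $4s(X_i)+2u_i\le4p\,\psi(X_i)$.

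Give each part $Y$ of $X_i$ the charge $s(Y)+v_i/p$. These charges sum to at most $5\psi(X_i)$. For each $v$, pack the parts with $v_i=v$ by Next Fit into bins of size $v$, with at most $p$ parts per bin. Two consecutive bins carry a charge of at least $v$. So the cost is at most twice the charge, plus $v$. The distinct values of $v$ sum to at most 2. □

### 3.2 Linear Rounding

We use the constants
$$K_0=(\delta^{-2}+1)^{1/\delta}(\delta^{-1}+1),\qquad\lambda_i=\frac{\delta^{i+2}}{K_0},\qquad\lambda=\lambda_{1/\delta},$$
$$D=\frac2{\varepsilon\lambda},\qquad p_0=\frac3{\delta\lambda},\qquad M=20p_0^2D^2.$$

Fix a color $c$. For some $i\in\{0,\dots,1/\delta-1\}$, the items of $L_c$ with $\varphi(s_e)\in(\delta\lambda_i\Psi_c,\lambda_i\Psi_c]$ have total size at most $\delta\Psi_c$. Call these items *medium*, and put
$$\tau_c=\lambda_i\Psi_c,\qquad D_c=\frac{2\Psi_c}{\varepsilon\tau_c}\le D.$$
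An item of $L_c$ is *big* if $\varphi(s_e)>\tau_c$, and *small* if $\varphi(s_e)\le\delta\tau_c$. These names refer to weight: an item of tiny size can be big because no cheap bin holds it.

The *levels* of $c$ are $\tau_c$ and those numbers $\tau_c2^{-j}$, $j\ge1$, that are at least the smallest size in $L_c$. Their number is polynomial in the input length. A size in $(a/2,a]$ is said to have level $a$.

For each level, sort its $m$ small items by non-increasing size. Cut them into at most $1/\delta$ groups of $\lceil\delta m\rceil$ items, the last group possibly shorter. Round each size down to the smallest size in its group. Let $\overline L_c$ consist of the big items and the rounded small items, and let $\overline L=\bigcup_c\overline L_c$. The numbers $\Psi_c$, $\tau_c$ and OPT still refer to $L$.

**Lemma 3.2** *A packing of $\overline L$ can be turned in polynomial time into a packing of $L$, at an additional cost of at most $O(\delta)\mathrm{OPT}+2$.*

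*Proof.* Each group other than the first takes the places of the rounded items of the preceding group. For color $c$, this leaves the medium items and the first groups. Their total size is at most $\delta\Psi_c+2\delta\Psi_c+2\tau_c$, and each of them has $w(s_e)/p\le\tau_c$. So they form a set of weight $O(\delta\Psi_c)$. Apply Lemma 3.1 and (1). □

### 3.3 Packing the Small Items

We describe the pieces of large weight by a template, and the other pieces by shapes.

A *block* of color $c$ is a pair $(X,r)$. Here $X$ is a possibly empty set of big items of color $c$, and the *room* $r$ is a non-negative multiple of $\delta\tau_c$, reserved for small items. The size of the block is $s(X)+r$ and must lie in $(0,1]$. A *template* $T$ is a list of at most $D_c+1$ blocks whose sets $X$ partition the big items of $c$, such that:

- **(T1)** the big items, listed in a fixed non-increasing order of size, can be cut into at most $M$ intervals, each contained in one block;
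- **(T2)** the total room $R(T)$ is at most $\Psi_c$;
- **(T3)** each block size $t$ satisfies $\delta\tau_c\le\varphi(t)\le2\Psi_c/\varepsilon$.

A color has at most $Kn^M$ templates, and $R(T)$ takes at most $1+1/(\delta\lambda)$ values.

Let $g$ range over the rounded small sizes of color $c$, and let $n_g$ be the number of items of size $g$ in $\overline L_c$. A *shape* $\sigma$ has a level $a=a(\sigma)$, a number $n_{\sigma g}$ of places for each size $g>\delta a$, and a room $r_\sigma$ that is a non-negative multiple of $\delta a$. We put $n_{\sigma g}=0$ for $g\le\delta a$. The size $|\sigma|=\sum_gn_{\sigma g}g+r_\sigma$ must lie in $(0,\min\{a,1\}]$.

At most $\delta^{-2}$ sizes $g$ lie in $(\delta a,a]$, and a shape has fewer than $1/\delta$ places. Thus each level has at most $K_0$ shapes.

Let $Q_c(R)$ be the set of vectors $u=(u_\sigma)\ge0$ for which there are numbers $z_{ga}\ge0$, defined for $g\le\delta a$, such that
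$$\sum_\sigma n_{\sigma g}u_\sigma+\sum_az_{ga}\ge n_g\qquad\forall g,\tag{2}$$
$$\sum_g g\,z_{ga}\le\sum_{\sigma:\,a(\sigma)=a}(r_\sigma+\delta a)u_\sigma+\mathbf 1_{a=\tau_c}\,(R+D_c\delta\tau_c)\qquad\forall a,\tag{3}$$
$$\sum_\sigma a(\sigma)u_\sigma\le2\Psi_c.\tag{4}$$
The variable $u_\sigma$ counts pieces of shape $\sigma$, and $z_{ga}$ counts items of size $g$ sent to rooms of level $a$. The rooms of a template count as rooms of level $\tau_c$.

**Lemma 3.3** *Let $T$ be a template of $c$ and let $u\in Q_c(R(T))$. In polynomial time we can put the small items of $\overline L_c$ into the rooms of $T$ and into $\lfloor u_\sigma\rfloor$ copies of each shape $\sigma$, except for a set of weight $O(\varepsilon\Psi_c)$.*

*Proof.* Fill the places for each size $g$ while items of that size remain. Then send up to $\lfloor z_{ga}\rfloor$ further items of size $g$ to each level $a$. The distinct sizes $g\le a$ sum to at most $2a/\delta$, and the levels sum to at most $2\tau_c$. By (2), the items not yet assigned have total size at most
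$$\sum_\sigma(|\sigma|-r_\sigma)+4\tau_c/\delta.$$

Pack the items sent to level $a$ into the rooms of that level by First Fit. If an item is left over, every room $r$ holds more than $r-\delta a$. By (3), the size left over at level $a$ is then at most
$$\sum_{\sigma:\,a(\sigma)=a}(r_\sigma+2\delta a\,u_\sigma)+\mathbf 1_{a=\tau_c}(2D_c+1)\delta\tau_c.$$

Adding these bounds and using (4), the total unpacked size is at most
$$2K_0\tau_c+4\tau_c/\delta+4\delta\Psi_c+3D_c\delta\tau_c.$$
This is $O(\varepsilon\Psi_c)$, because $\tau_c\le\delta^2\Psi_c/K_0$ and $D_c\delta\tau_c=2\varepsilon\Psi_c$. Finally, every small item has $w(s_e)/p\le\delta\tau_c$. □

### 3.4 Packing the Pieces

Let $S$ be the set of sizes of all shapes and of all blocks of templates. It has polynomially many elements. A *demand* is a vector $d\in\mathbb R_{\ge0}^S$. We call $d(\Gamma)=\sum_{t\in\Gamma}d_t$ the *mass* of $\Gamma\subseteq S$. Let $h(T)$ be the demand that counts the blocks of $T$ by size. Let $h(u)$ be the demand to which each shape $\sigma$ contributes mass $u_\sigma$ at size $|\sigma|$.

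A size $t$ is *rigid* for a bin size $w$ if $\varphi(t)>\delta w$, and *fluid* otherwise. A *relaxed bin* of size $w$ is a vector $m\in\mathbb R_{\ge0}^S$ such that
$$\sum_tt\,m_t\le w,\qquad\sum_tm_t\le p,\qquad m_t\in\mathbb Z\ \text{ for every rigid }t.$$
Let $\mathrm{LIN}(d)$ be the minimum cost of covering $d$ by relaxed bins, taken with non-negative real multiplicities. We need three properties.

**(a)** Every size in a relaxed bin of size $w$ is at most $w$, so $\sum_t\varphi(t)m_t\le2w$. Hence $\sum_t\varphi(t)d_t\le2\,\mathrm{LIN}(d)$. Conversely, a bin of size $w(t)$ holds $\min\{p,\lfloor w(t)/t\rfloor\}$ copies of $t$, at cost at most $2\varphi(t)$ per copy. Hence $\mathrm{LIN}(d)\le2\sum_t\varphi(t)d_t$.

**(b)** LIN is subadditive, and it does not increase when mass is deleted or moved to a smaller size. Indeed, to move a fraction $\alpha$ of the mass at $t$ to $t'<t$, replace $t$ by $t'$ in a fraction $\alpha$ of the multiplicity of each relaxed bin. If $t'$ is rigid then so is $t$, and integrality is preserved.

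**(c)** $\mathrm{LIN}(d)$ is the value of a linear program of polynomial size with right-hand side $d$. Define the *frame* of a relaxed bin as its size together with its multiset of rigid sizes. By (a), this multiset has at most $2/\delta$ elements, so there are polynomially many frames. Relaxed bins with the same frame can be replaced by their average. Thus each frame $F$ needs a multiplicity $x_F$ and a mass $f_{Ft}$ for each fluid size $t$. If $F$ has bin size $w$ and $j$ rigid elements of total size $v$, its constraints are $\sum_tt f_{Ft}\le(w-v)x_F$ and $\sum_tf_{Ft}\le(p-j)x_F$.

A *class* is the set of sizes in $S$ whose weight lies in one interval $(2^{-j},2^{1-j}]$. There are at most $\ell=\lceil2\log_2n\rceil+2$ classes. Put $N=(2/\delta+1)\ell$.

**Lemma 3.4** *Given a demand $d$, we can partition each class in polynomial time into at most $2/\delta+1$ cells with the following property. Any list of objects with sizes in $S$, having at most $d(\Gamma)$ objects in each cell $\Gamma$, can be packed in polynomial time with at most $p$ objects per bin, at cost at most $(1+O(\delta))\mathrm{LIN}(d)+K$.*

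*Proof.* Scan a class of mass $\mu$ in order of size. Alternately take a maximal, possibly empty, interval of mass at most $\delta\mu$, and a single size. Each such pair has mass greater than $\delta\mu$, so this gives at most $2/\delta+1$ cells.

Let $d'$ be obtained by moving the mass of each cell to its largest size. Round the objects up in the same way. Within a class, the mass on sizes at least $t$ grows by at most $\delta\mu$, for every $t$. Therefore, after removing from $d'$ the mass $\delta\mu$ of largest size in each class, the rest can be obtained from $d$ by the operations in (b). The removed mass has weight at most $2\delta\sum_t\varphi(t)d_t$. By (a) and (b),
$$\mathrm{LIN}(d')\le(1+8\delta)\mathrm{LIN}(d).$$

Solve the program in (c) for $d'$, using only the rounded sizes. The rigid sizes in a bin of size $w$ have weight in $(\delta w,2w]$, so they come from a constant number of cells. Each bin size thus has a constant number of frames. Open $\lceil x_F\rceil$ copies of the averaged relaxed bin of each frame $F$. Since $\sum_iw_i\le1+1/\delta$, the cost increases by a constant.

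Fill the rigid places with objects. The remaining objects can be assigned fractionally to the fluid mass. We round this assignment by the method of [10]. In each bin, sort the fractions by non-increasing object size and cut them into groups of mass 1, the last group possibly lighter. This is a fractional matching of the objects into the groups. So there is an integral matching, on the same edges, that covers all these objects.

The number of groups in a bin is at most $p$ minus its number of rigid places. An object matched to a group other than the first is no larger than the total fractional size of the preceding group. Hence each bin becomes feasible when the object of its first group is removed. In a bin of size $w$, that object has weight at most $\delta w$. Pack the removed objects by Lemma 3.1, each as an item with its own color. This adds an $O(\delta)$ fraction of the cost, plus 2. □

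### 3.5 Arranging the Big Items With a Matching

We now bound the loss caused by allowing only templates. The middle term of the guarantee arises here.

**Lemma 3.5** *There are templates $T_c$ and vectors $u_c\in Q_c(R(T_c))$ such that*
$$\mathrm{LIN}\Big(\sum_c\big(h(T_c)+h(u_c)\big)\Big)\le(1+15\varepsilon)\mathrm{OPT}+\frac1p\min\Big\{\frac{\mathrm{OPT}}2,\;C\Big\}+4.$$

*Proof.* Throughout this proof, a bin keeps its size when its contents change.

**Step 1: a reference packing.** Let $W_c$ be the total size of the bins that contain color $c$. An optimal packing of $L$ has $\sum_cW_c\le p\,\mathrm{OPT}$. So the colors with $W_c>p\Psi_c/\varepsilon$ have total weight at most $\varepsilon\,\mathrm{OPT}$. Remove them and pack them by Lemma 3.1. Then delete the medium items and round the small ones. Since $4\le1/\varepsilon$, we obtain a packing $\mathcal O$ of $\overline L$ with
$$w(\mathcal O)\le(1+10\varepsilon)\mathrm{OPT}+2,\qquad W_c\le p\Psi_c/\varepsilon\quad\forall c.\tag{5}$$

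Call a piece $Y$ of color $c$ *heavy* if $\varphi(s(Y))>\tau_c$, and *light* otherwise. By (5), the values $\varphi(s(Y))$ for color $c$ sum to at most $2\Psi_c/\varepsilon$. So $c$ has at most $D_c$ heavy pieces, and they contain all its big items.

Call a big item of color $c$ *fine* if $s_e\le\tau_c/8$, and *coarse* otherwise. A color has at most $8/\lambda\le D$ coarse items. A fine item has $w(s_e)/p>7\tau_c/8$, so
$$w(B)>p\tau_c/2\quad\text{for every bin $B$ that holds a fine item of color $c$.}\tag{6}$$

If all fine items of $c$ lie in one piece, its heavy pieces satisfy (T1) with $D+1$ intervals. The other colors are called *split*. Step 2 rearranges their heavy pieces so that (T1) holds, and leaves the light pieces unchanged.

**Step 2, when $p\ge p_0$.** For a split color $c$, merge all pieces that contain fine items into one set, of size $t$. Let $B$ be a bin that held one of these pieces, of size $t_B$. By (6),
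$$t\le\Psi_c\le\frac{\tau_c}\lambda<\frac{2w(B)}{p\lambda}\le\frac23\,\delta\,w(B).$$
Thus $\varphi(t)\le t+w(B)/p\le\delta w(B)$, and $t$ is fluid for $B$.

Replace the piece in $B$ by mass $t_B/t$ at size $t$. The load of $B$ is unchanged, its number of pieces does not increase, and these masses sum to 1 over all $B$. So the new pieces are covered by relaxed bins of cost $w(\mathcal O)$.

**Step 2, when $p<p_0$.** For a split color $c$, rank the bins of $\mathcal O$ by the total size of their fine items of color $c$. Let $A_c$ be the first bin and $B_c$ the second, and let $x_c>0$ be this total in $B_c$. Put $v_c=\min\{w(A_c),w(B_c)\}$. Then $x_c\le v_c$, and $\tau_c/8\le v_c/(4p)$ by (6).

*The matching.* Scan the split colors by non-increasing $x_c$. *Select* $c$ if the pair $\{A_c,B_c\}$ is disjoint from the pairs selected before. The selected pairs are disjoint, so
$$\sum_{c\text{ selected}}v_c\le\min\{w(\mathcal O)/2,\;C\}.\tag{7}$$
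Also, every split color $c$ has a bin $Z_c\in\{A_c,B_c\}$ that belongs to the pair of a selected color $c'$ with $x_{c'}\ge x_c$. Possibly $c'=c$.

*Making space.* For each selected $c$, remove fine items of color $c$ from $A_c$, one at a time, until their total size reaches $x_c/(4p)$. Do the same in $B_c$. The removed items form one new piece $E_c$, which we count as heavy. It satisfies
$$s(E_c)\le2\Big(\frac{x_c}{4p}+\frac{\tau_c}8\Big)\le\frac{v_c}p.$$
Sort these pieces by non-increasing $v_c$ and form consecutive groups of $p$. Pack each group in a new bin whose size is the first $v_c$ of the group. The first bin costs at most 1, and each later bin costs at most the average $v_c$ of the preceding group. By (7), the new bins cost at most
$$1+\frac1p\min\{w(\mathcal O)/2,\;C\}.\tag{8}$$

*Using the space.* For every split color $c$, selected or not, let $\theta_c=x_c/(4p^2D)$. Call its fine items of size at most $\theta_c$ *dust*. The dust is a suffix of the sorted list of big items. It lies in at most $D+1$ pieces, including $E_c$, in amounts $\mu_1,\mu_2,\dots$

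Lay the dust items on a line in sorted order, and cut the line into segments of lengths $\mu_1,\mu_2,\dots$ Replace the dust of the $i$-th piece by the items that lie entirely in the $i$-th segment. At most $D$ items cross a cut. Put them in the piece of color $c$ in the bin $Z_c$.

*Feasibility.* No bin of $\mathcal O$ receives a color that it did not have in $\mathcal O$. Only the crossing items can increase a load. Consider a bin $Z$ that receives crossing items, and let $c'$ be the unique selected color whose pair contains $Z$. At most $p$ colors have $Z_c=Z$, because each of them occurs in $Z$ in $\mathcal O$. Each adds at most
$$D\theta_c=\frac{x_c}{4p^2}\le\frac{x_{c'}}{4p^2}.$$
The total added is at most $x_{c'}/(4p)$, and at least this much was removed from $Z$.

*Condition (T1).* The dust now forms at most $2D+1$ intervals, each in one piece. All other big items of $c$ lie in $A_c$, with the following possible exceptions:

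- at most $D$ coarse items;
- at most $Dx_c/\theta_c=4p^2D^2$ fine items that were outside $A_c$ in $\mathcal O$;
- at most $x_c/(4p\theta_c)+1=pD+1$ fine items that were removed from $A_c$.

There are at most $7p_0^2D^2$ exceptions. The whole list therefore splits into at most $14p_0^2D^2+2D+2\le M$ intervals, each in one piece.

**Step 3: templates and shapes.** In both cases, color $c$ now has at most $D_c+1$ heavy pieces, and at most $D_c$ of them contain small items. Each is no larger than some bin that contained $c$ in $\mathcal O$.

Turn each heavy piece into a block by keeping its big items and rounding the total size of its small items down to a multiple of $\delta\tau_c$. Drop blocks of size zero. Conditions (T1) and (T2) hold. The upper bound in (T3) follows from (5). The lower bound holds because a block has a big item or a room of at least $\delta\tau_c$. This defines $T_c$.

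A light piece has only small items and has size at most $\tau_c$. Let $a$ be the level of its size. Turn it into a shape by recording its items larger than $\delta a$ and rounding the total size of the others down to a multiple of $\delta a$. Let $u_c$ count these shapes.

For $g\le\delta a$, let $z_{ga}$ count the items of size $g$ in light pieces of level $a$. When $a=\tau_c$, add the items of size $g$ in heavy pieces. Then (2) and (3) hold. Inequality (4) holds because a light piece of level $a$ has size greater than $a/2$. Hence $u_c\in Q_c(R(T_c))$.

This step only decreases sizes, so the bins of Step 2 remain relaxed bins, as in (b). The lemma follows from (5) and (8). □

### 3.6 Choosing the Templates

Call the $N/\varepsilon$ colors with largest $\Psi_c$ *principal*, or all colors if there are fewer. By (1), every other color has
$$\Psi_c\le2\varepsilon\,\mathrm{OPT}/N.\tag{9}$$
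The algorithm guesses the total room $R_c$ of each principal color. There are at most $(1+1/(\delta\lambda))^{N/\varepsilon}$ guesses, which is polynomial in $n$. For each guess it solves the following program, where $T$ ranges over the templates of $c$, restricted to $R(T)=R_c$ if $c$ is principal:
$$
\begin{aligned}
\min\ \ &\mathrm{LIN}(d)\\
&d=\sum_{c,T}\big(y_{cT}\,h(T)+h(u_{cT})\big),\\
&\sum_Ty_{cT}=1&&\forall c,\\
&y_{cT}\ge0,\quad u_{cT}\in y_{cT}\,Q_c(R(T))&&\forall c,T.
\end{aligned}\tag{LP}
$$
The last condition means that $u_{cT}$ satisfies (2)–(4), with its own variables $z$ and with all constant terms multiplied by $y_{cT}$. By (4), $y_{cT}=0$ forces $u_{cT}=0$. By (c), this is a linear program of polynomial size.

Given a solution, define a vector $u_c^T\in Q_c(R(T))$ and a demand $d^{cT}$ for each pair with $y_{cT}>0$:

- If $c$ is principal, let $u_c^T=\sum_{T'}u_{cT'}$ and $d^{cT}=h(T)$. This vector does not depend on $T$. It belongs to $Q_c(R_c)$ because all templates of $c$ in (LP) have the same total room.
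- Otherwise, let $u_c^T=u_{cT}/y_{cT}$ and $d^{cT}=h(T)+h(u_c^T)$.

Divide the colors into *families*. The non-principal colors form one family. For each $b=2^j$, $j\in\mathbb Z$, the principal colors with $\Psi_c\in(b/2,b]$ form another. Take the cells of Lemma 3.4 for $d$. For a family $\mathcal F$, consider the following system in variables $y'_{cT}\ge0$, one for each pair with $c\in\mathcal F$ and $y_{cT}>0$:
$$\sum_Ty'_{cT}=1\quad\forall c\in\mathcal F,\qquad\sum_{c\in\mathcal F,\,T}(y'_{cT}-y_{cT})\,d^{cT}(\Gamma)=0\quad\text{for every cell }\Gamma.\tag{10}$$
It is feasible, since $y'=y$ is a solution. Figure 1 gives the complete algorithm.

> **ALGORITHM** $\mathcal A_\varepsilon(I)$
>
> *Input:* An instance $I$ of the VBPCC problem.
>
> *Output:* A packing of $L$.
>
> 1. Simplify the instance, and compute $\overline L$, the templates and the shapes.
> 2. Solve (LP) for every guess, and keep a solution $(d,y,u)$ of minimum value.
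> 3. Compute the cells for $d$, and a vertex $y'$ of (10) for each family.
> 4. Set aside every color that has more than one positive variable $y'_{cT}$.
> 5. For each other color $c$, take the template $T$ with $y'_{cT}=1$ and apply Lemma 3.3 to $T$ and $u_c^T$.
> 6. Pack the resulting blocks and copies of shapes by Lemma 3.4.
> 7. Pack the colors set aside in step 4 and the items left over in step 5 by Lemma 3.1.
> 8. Return the packing of $L$ given by Lemma 3.2.

Figure 1: The algorithm for any number of colors.

**Theorem 3.6** *For every fixed $\varepsilon>0$ there are a constant $K$ and a deterministic polynomial time algorithm that, for every instance $I$ of the VBPCC problem, returns a packing $\mathcal P$ with*
$$w(\mathcal P)\le(1+\varepsilon)\mathrm{OPT}(I)+\frac1p\min\Big\{\frac{\mathrm{OPT}(I)}2,\;C\Big\}+K.$$
*Both $K$ and the exponent of the running time depend only on $\varepsilon$.*

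*Proof.* All enumerations and linear programs in $\mathcal A_\varepsilon$ have polynomial size, with exponents that depend only on $\varepsilon$. Lemma 3.5 gives a feasible solution of (LP) for one of the guesses. So the demand $d$ of step 2 satisfies the bound of that lemma.

The demand $d$ is the sum of the vectors $y_{cT}d^{cT}$ and of one vector $h(u_c^T)$ for each principal color. By (10), replacing $y$ by $y'$ preserves the mass of every cell. Setting colors aside and rounding down the numbers of shapes only decreases these masses. Hence Lemma 3.4 applies in step 6. Each object holds items of one color, so the resulting bins are feasible. They cost at most $(1+O(\delta))\mathrm{LIN}(d)+K$.

Next we bound the weight of the colors set aside. Suppose that the demands $d^{cT}$ of a family $\mathcal F$ meet $q$ cells. A vertex of (10) has at most $|\mathcal F|+q$ positive variables, and each color has at least one. So at most $q$ colors of $\mathcal F$ are set aside.

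For the non-principal family, $q\le N$. By (9), the weight set aside is at most $2\varepsilon\,\mathrm{OPT}$.

For the principal family of $b$, condition (T3) puts the weights of all block sizes in $[\delta\lambda b/2,\,2b/\varepsilon]$. These sizes lie in a constant number of classes, so $q$ is at most a constant. Moreover $q=0$ when $b>4/(\delta\lambda)$, because $\varphi\le2$. The weight set aside in this family is at most $qb$. Its sum over all powers of two $b\le4/(\delta\lambda)$ is at most a constant.

By Lemma 3.3 and (1), the sets left over in step 5 have total weight $O(\varepsilon)\mathrm{OPT}$. Lemmas 3.1 and 3.2 now show that steps 7 and 8 cost at most $O(\varepsilon)\mathrm{OPT}+K$. Altogether, including the simplifications of Section 3.1,
$$w(\mathcal P)\le(1+O(\varepsilon))\mathrm{OPT}+\frac1p\min\Big\{\frac{\mathrm{OPT}}2,\;C\Big\}+K.$$
Rescaling $\varepsilon$ completes the proof. □

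Theorems 2.1 and 3.6 together give the threshold.

**Corollary 3.7** *Suppose that P ≠ NP. For every fixed $p\ge1$, the threshold of the VBPCC problem with an unrestricted number of colors is $1+1/(2p)$. This holds both for one bin size and for bin sizes given in the input.*

**Remark.** A recent preprint [8] proves that, for every fixed $j$, it is NP-hard to distinguish bin packing instances that fit in $B$ bins from those that need more than $B+j$. It follows that, unless P = NP, the running time and $K$ in Theorem 3.6 cannot both be polynomial in $1/\varepsilon$. Otherwise, take $p=1$ and $q=\lceil4K\rceil+1$ differently colored copies of a bin packing instance with $m$ items and optimum $B$, where $\varepsilon=1/(4m)$. The packing would use at most $q(B+3/2)$ bins, so some copy would use at most $B+1$. No other statement in this report depends on [8].
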